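\documentclass[letterpaper, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Mean Stabilization of an Interconnected SDE - Scalar PDE System:
A Short Proof by Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the stabilization theorem of Velho,
Auriol, Bonalli and Boussaada. It concerns a linear Stochastic Differential
Equation (SDE) with bounded deterministic diffusion, whose input travels
through a $2\times2$ linear hyperbolic Partial Differential Equation (PDE)
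with constant velocities. For any gain that makes the predictor dynamics
Hurwitz, their controller yields exponentially decaying means and bounded
second moments. These bounds are pointwise in space: at all times for initial
data bounded in mean square, and after one round trip of the waves for square
integrable data. We solve the noise-free closed loop from the unactuated
boundary, and then add the noise as a convolution with the impulse response.
The variance bound is a single application of It\^o's isometry. No target
stochastic PDE, inverse backstepping transformation or delayed SDE is needed.
\end{abstract}

\section{Introduction}

A finite-dimensional plant that is actuated through a hyperbolic Partial
Differential Equation (PDE) receives its input late, and distorted by the
couplings inside the PDE. In the deterministic case, backstepping compensates
for the distortion~\cite{coron,dimeglio}, and it can be combined with
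Artstein's predictor~\cite{artstein} to compensate for the
delay~\cite{auriol}.

When the plant is a Stochastic Differential Equation (SDE) with persistent
additive noise, the natural goal is a vanishing mean together with a bounded
variance. Velho, Auriol, Bonalli and Boussaada showed that the
backstepping-predictor controller achieves this goal~\cite[Theorem~3]{velho}.
Their proof carries the noise through every stage of the design. A
transformation with six kernels maps the PDE to a stochastic PDE. This target
system is reduced to a delayed SDE with a random drift, and then to an SDE for
the predictor. Finally, the mean and the second moment are each traced back to
the original state through the inverse transformation. The extension to $n+m$
equations in~\cite{velho2} relies on the same reduction.

Our starting point is that the closed loop is linear and time-invariant, and
that the noise is additive. The theorem is therefore a statement about a
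deterministic impulse response. That response is simple: its trace at the
unactuated boundary comes from an Ordinary Differential Equation (ODE) with a
Hurwitz matrix, and this trace determines the rest of the state. Our
contribution has two parts:
\begin{itemize}
\item We prove the theorem of~\cite{velho}, for the same controller, from one
integration over a triangle, one Neumann series and one It\^o isometry. Only
the three kernels that appear in the control law are used. Well-posedness comes
out of the same argument, and no stability or invertibility result is imported.
\item We specify the norms and the dependence on the initial data, which the
statement in~\cite{velho} leaves implicit. The conditions imposed there on the
reflection coefficients turn out to be unnecessary for this theorem.
\end{itemize}

The individual tools are known. The closest deterministic work is that of
Strecker, Aamo and Cantoni~\cite{strecker2}, building on~\cite{strecker}. They
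treat the unactuated boundary value as a virtual input and bound the PDE state
by exchanging time and space; see also~\cite{irscheid}. This exchange is
classical in controllability theory~\cite{russell,li}, and
Lemma~\ref{lem:side} is a version of it for square integrable data.
Lemma~\ref{lem:pred} is one half of the usual backstepping
computation~\cite{auriol,velho}, arranged as in Riemann's
method~\cite{courant}. Stochastic convolutions are standard~\cite{daprato}.
What we add is the shorter route that these tools give when combined.

Section~\ref{PF} describes the system and the controller. Section~\ref{NF}
solves the closed loop without noise. Section~\ref{ST} states the stabilization
theorem, which is proved in the first appendix. The second appendix constructs
the kernels.

\section{Problem formulation}\label{PF}

\subsection{Notations}

Let $W$ be a scalar Wiener process with respect to a complete filtration
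$(\mathcal F_t)_{t\ge0}$. We write $|\cdot|$ for the Euclidean norm,
$\|\cdot\|_2$ for the $L^2(0,1)$ norm, $\|\cdot\|_\infty$ for the supremum
norm, and $\Var Z\triangleq\E|Z-\E Z|^2$. The letter $C$ denotes constants that
do not depend on $t$, $x$, the initial data or the diffusion $\sigma$.

We use two facts about a bounded, deterministic, Borel integrand $f$
\cite{protter}. First, $\int_0^tf\,dW$ is centered, and
\begin{equation}\label{eq:ito}
\E\Big|\int_0^t f(s)\,dW_s\Big|^2=\int_0^t|f(s)|^2ds .
\end{equation}
Second, if $f$ also depends on a parameter, the stochastic integral has a
jointly measurable version, and it commutes almost surely with integration of
the parameter over a bounded interval (stochastic Fubini theorem).

\subsection{Control system}

On the strip $S\triangleq[0,\infty)\times[0,1]$, the system of~\cite{velho}
reads
\begin{equation}\label{eq:plant}
\left\{\begin{aligned}
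&dX(t)=(AX(t)+Bv(t,0))\,dt+\sigma(t)\,dW_t,\\
&u_t+\lambda u_x=\eta^+(x)v,\qquad v_t-\mu v_x=\eta^-(x)u,\\
&u(t,0)=qv(t,0)+MX(t),
\end{aligned}\right.
\end{equation}
with the actuated boundary condition
\begin{equation}\label{eq:input}
v(t,1)=\rho u(t,1)+V_{in}(t).
\end{equation}
Here $\lambda,\mu>0$, $q,\rho\in\R$, $A\in\R^{n\times n}$,
$B\in\R^{n\times1}$ and $M\in\R^{1\times n}$. The functions $\eta^\pm$ are
continuous, and $\sigma:[0,\infty)\to\R^n$ is deterministic, Borel and bounded.
We set
\[
h\triangleq1/\mu,\qquad t_*\triangleq1/\lambda+1/\mu ,
\]
and collect the states in $z(t,x)\triangleq(X(t),u(t,x),v(t,x))$. The initial
state $z_0(x)=(X_0,u_0(x),v_0(x))$ may be random. We assume that it is jointly
measurable and $\mathcal F_0$-measurable, and that $\E|z_0(x)|^2$ is finite for
each $x$ and integrable on $[0,1]$.

The controller involves continuous kernels $p,k$ on $\{0\le y\le x\le1\}$ and a
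$C^1$ row vector $\gamma$, denoted $K_{vu},K_{vv},\gamma_\beta$
in~\cite{velho}. They are defined by
\begin{equation}\label{eq:kernel}
\left\{\begin{aligned}
&\lambda p_y-\mu p_x=-\eta^-(y)k,\quad \mu(k_x+k_y)=\eta^+(y)p,\\
&(\lambda+\mu)p(x,x)=\eta^-(x),\\
&\mu k(x,0)=\lambda qp(x,0)+\gamma(x)B,\\
&\mu\gamma'(x)=\gamma(x)A+\lambda p(x,0)M,\quad\gamma(0)=0,
\end{aligned}\right.
\end{equation}
where the first line prescribes directional derivatives. Let
\begin{align*}
\beta(t,x)\triangleq{}&v(t,x)+\gamma(x)X(t)\\
&+\int_0^x\big(p(x,y)u(t,y)+k(x,y)v(t,y)\big)dy,
\end{align*}
and let $\beta_0(x)$ be the same expression formed with $z_0$. The control law
is $V_{in}=V_{BS}+V$, where
$V_{BS}(t)\triangleq v(t,1)-\beta(t,1)-\rho u(t,1)$; the term $v(t,1)$ cancels
in this expression. Thus~\eqref{eq:input} becomes
\begin{equation}\label{eq:bc}
\beta(t,1)=V(t).
\end{equation}
For $t\ge0$, the signal $V$ ($V_{eff}$ in~\cite{velho}) is given by
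\begin{equation}\label{eq:pred}
\left\{\begin{aligned}
V(t)&=-KY(t),\\
Y(t)&\triangleq X(t)+\int_{t-h}^te^{A(t-s-h)}BV(s)\,ds .
\end{aligned}\right.
\end{equation}
We call the restriction $V_0$ of $V$ to $[-h,0)$ the \emph{memory}.
In~\cite{velho}, it is
\begin{equation}\label{eq:memory}
V_0(s)=\beta_0(1+\mu s).
\end{equation}

Throughout, $K$ is such that $H\triangleq A-e^{-Ah}BK$ is Hurwitz, and $\nu>0$
is such that all eigenvalues of $H$ have real part less than $-\nu$. Such a
gain exists if $(A,B)$ is controllable, or only stabilizable. Indeed,
$K=K_0e^{Ah}$ gives $H=e^{-Ah}(A-BK_0)e^{Ah}$.

As usual, the transport equations are understood along characteristics. A
\emph{solution} is a jointly measurable, adapted pair $(z,V)$, with finite
second moments at each point, such that:
\begin{itemize}
\item $\E\|z(t)\|_2^2+\E|V(t)|^2$ is locally bounded on $[0,\infty)$, and
$\E|v(t,0)|^2$ is locally integrable;
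\item the increment of $u$ on any segment of a line $x-\lambda t=c$ in $S$ is
$\int\eta^+v\,dt$, and that of $v$ on any segment of a line $x+\mu t=c$ is
$\int\eta^-u\,dt$, the integrals being absolutely convergent in mean;
\item the integrated SDE and~\eqref{eq:pred} hold for each $t\ge0$, the
boundary conditions for each $t>0$, and the initial condition for each $x$.
\end{itemize}
Each identity is required almost surely. A \emph{noise-free} solution is a
deterministic solution with $\sigma=0$.

\subsection{Objective and approach overview}

We want to show that $\E z(t,x)$ decays exponentially while $\E|z(t,x)|^2$
stays bounded. We proceed in three steps.
\begin{enumerate}
\item Without noise, \eqref{eq:bc} says that $v(t+h,0)=V(t)$. Hence
$\dot Y=HY$ after time $h$, and the values at $x=0$ decay exponentially.
\item Integrating the PDE in the $x$ direction transfers this decay to the
whole interval.
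\item The noise contributes the convolution of $\sigma\,dW$ with one of these
decaying solutions. This term is centered, and~\eqref{eq:ito} bounds its
variance.
\end{enumerate}

\section{Solution of the Noise-Free System}\label{NF}

Everything in this section is deterministic, and $\sigma=0$.

\subsection{A prediction identity}

\begin{lemma}\label{lem:pred}
If $z$ satisfies~\eqref{eq:plant} in the above sense, with no condition imposed
at $x=1$, then on $S$
\[
\beta(t,x)=v(t+x/\mu,0).
\]
\end{lemma}
\begin{proof}
Put $\tau=t+x/\mu$ and $\ell(s)=\mu(\tau-s)$. On the triangle
$\Delta=\{t\le s\le\tau,\ 0\le y\le\ell(s)\}$, consider
\[
\varphi=p(\ell(s),y)\,u(s,y),\qquad \psi=k(\ell(s),y)\,v(s,y).
\]
By the first line of~\eqref{eq:kernel} and the product rule along
characteristics,
\[
(\partial_s+\lambda\partial_y)\varphi=\eta^+pv-\eta^-ku
=-(\partial_s-\mu\partial_y)\psi .
\]
Integrate over $\Delta$, using Fubini's theorem along the corresponding family
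of characteristics on each side. This gives
\begin{align*}
\int_0^x(\varphi+\psi)(t,y)\,dy
={}&\int_t^\tau(\lambda+\mu)\varphi(s,\ell(s))\,ds\\
&+\int_t^\tau(\mu\psi-\lambda\varphi)(s,0)\,ds .
\end{align*}
The other lines of~\eqref{eq:kernel}, together with $u(s,0)=qv(s,0)+MX(s)$,
show that both integrands on the right are derivatives:
\begin{align*}
(\lambda+\mu)\varphi(s,\ell)&=\eta^-(\ell)u(s,\ell)
=\tfrac{d}{ds}v(s,\ell(s)),\\
(\mu\psi-\lambda\varphi)(s,0)&=\gamma(\ell)Bv(s,0)-\lambda p(\ell,0)MX(s)\\
&=\tfrac{d}{ds}\big[\gamma(\ell(s))X(s)\big].
\end{align*}
Since $\ell(t)=x$, $\ell(\tau)=0$ and $\gamma(0)=0$, the right-hand side equals
$v(\tau,0)-v(t,x)-\gamma(x)X(t)$, as required.
\end{proof}

\subsection{Reconstruction from the unactuated boundary}

Let $w=(u,v)$. We follow $u$ backward in time and $v$ forward in time, so that
$x$ decreases in both cases. The two transport equations, with the conditions
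\[
v(s,0)=b(s),\quad u(s,0)=a(s)\ \ (s>0),\quad u(0,x)=a(-\tfrac x\lambda),
\]
are then equivalent to
\begin{equation}\label{eq:volterra}
w=w^\circ+\cL w,
\end{equation}
where $w^\circ(t,x)\triangleq\big(a(t-x/\lambda),\,b(t+x/\mu)\big)$ and
\[
\cL w\triangleq\begin{pmatrix}
\frac1\lambda\int_{\max(x-\lambda t,0)}^x
\eta^+(y)\,v(t-\frac{x-y}{\lambda},y)\,dy\\[4pt]
-\frac1\mu\int_0^x\eta^-(y)\,u(t+\frac{x-y}{\mu},y)\,dy
\end{pmatrix}.
\]
We extend $a$ by zero below $-1/\lambda$, and $b$ by zero below $0$.

\begin{lemma}\label{lem:side}
Let $a,b$ be Borel and locally square integrable. Exactly one locally
integrable $w$ satisfies~\eqref{eq:volterra} at every point of $S$, and
\begin{equation}\label{eq:side}
|w(t,x)-w^\circ(t,x)|\le C\int_{t-1/\lambda}^{t+h}(|a|+|b|)\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$. The set
\[
D=\Big\{(s,y)\in S:\ -\tfrac{1-y}{\lambda}\le s-t\le\tfrac{1-y}{\mu}\Big\}
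\]
contains $\{t\}\times[0,1]$, and the values of $\cL f$ on $D$ involve only
those of $f$ on $D$. For bounded $f$, induction gives
\begin{equation}\label{eq:iter}
|\cL^jf(s,y)|\le\frac{(Cy)^j}{j!}\sup_D|f|\quad\text{on }D.
\end{equation}
In $\cL w^\circ$, each of $a$ and $b$ is integrated across its own
characteristics: its argument moves at speed $\pm t_*$ and stays in
$[t-1/\lambda,t+h]$. Hence $\sup_D|\cL w^\circ|$ is at most the right-hand side
of~\eqref{eq:side}. By~\eqref{eq:iter}, the function
$w=w^\circ+\sum_{j\ge0}\cL^j(\cL w^\circ)$ solves~\eqref{eq:volterra} and
satisfies~\eqref{eq:side}.

The difference $f$ of two solutions satisfies $f=\cL^2f$. The two integrations
in $\cL^2$ run in transversal directions, so $|f|\le C\|f\|_{L^1(D)}$ on $D$.
Then $f=\cL^jf\to0$ by~\eqref{eq:iter}.
\end{proof}

\subsection{Well-posedness and decay}

Extend $u_0$ and $v_0$ by zero outside $[0,1]$, and let
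\begin{align*}
R[z_0](t,x)\triangleq{}&|u_0(x-\lambda t)|+|v_0(x+\mu t)|\\
&+|v_0(\mu t-\mu x/\lambda)| .
\end{align*}
These terms are the two transported initial profiles and the reflection of
$v_0$ at $x=0$. All three vanish for $t>t_*$.

\begin{proposition}\label{prop:det}
For any deterministic $z_0$ and any memory $V_0\in L^2(-h,0)$, the closed loop
\eqref{eq:plant}, \eqref{eq:bc}, \eqref{eq:pred} has a unique noise-free
solution. With $N\triangleq\|z_0\|_2+\|V_0\|_{L^2}$, it satisfies on $S$
\begin{equation}\label{eq:det}
|z(t,x)|+|V(t)|\le Ce^{-\nu t}N+CR[z_0](t,x).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Formulas.} For any solution, Lemma~\ref{lem:pred} at $t=0$ and at $x=1$
shows that $b\triangleq v(\cdot,0)$ is
\begin{equation}\label{eq:b}
b(t)=\begin{cases}\beta_0(\mu t),&0\le t\le h,\\ V(t-h),&t>h.\end{cases}
\end{equation}
Differentiating~\eqref{eq:pred} gives $\dot Y=HY+B(b(t)-V(t-h))$, that is,
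\begin{equation}\label{eq:Y}
\dot Y=HY+B\big(\beta_0(\mu t)-V_0(t-h)\big)\mathbf 1_{t<h}.
\end{equation}
The forcing term and $Y(0)$ depend only on the data, so $Y$ is determined. Next
\eqref{eq:pred} determines $V$ and $X$, and~\eqref{eq:b} determines $b$.
Finally, Lemma~\ref{lem:side} determines $w$, with $a=qb+MX$ for $s>0$ and
$a(s)=u_0(-\lambda s)$ for $s\le0$. This proves uniqueness. We now
\emph{define} $(z,V)$ by these formulas.

\emph{Estimate.} The kernels are bounded, so $|\beta_0-v_0|\le CN$ on $[0,1]$.
By~\eqref{eq:Y} and~\eqref{eq:pred}, $|Y(t)|$, $|V(t)|$ and $|X(t)|$ are at
most $Ce^{-\nu t}N$ for $t\ge0$. Consequently,
\begin{align*}
|b(s)|&\le Ce^{-\nu s}N+|v_0(\mu s)|,\\
|a(s)|&\le Ce^{-\nu s}N+|q|\,|v_0(\mu s)|+|u_0(-\lambda s)| .
\end{align*}
Thus $|w^\circ|\le Ce^{-\nu t}N+CR[z_0]$. The terms in $u_0$ and $v_0$ have
integrals at most $CN$ and vanish for $s>h$. The right-hand side
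of~\eqref{eq:side} is therefore at most $Ce^{-\nu t}N$, which
proves~\eqref{eq:det}.

\emph{Existence.} Reversing the computation of~\eqref{eq:Y} gives
$\dot X=AX+Bb$. So $z$ satisfies~\eqref{eq:plant}, with $X(0)=X_0$ and
$u(0,\cdot)=u_0$, and~\eqref{eq:det} provides the required integrability.
Lemma~\ref{lem:pred} and~\eqref{eq:b} now give $\beta(t,1)=V(t)$ for $t>0$,
which is~\eqref{eq:bc}. They also give $\beta(0,\cdot)=\beta_0$. Hence
$f=v(0,\cdot)-v_0$ satisfies $f(x)=-\int_0^xk(x,y)f(y)\,dy$, and $f=0$ by
Gr\"onwall's lemma.
\end{proof}

\section{Study of the noisy system: mean decay and a formula for the variance}
\label{ST}

\subsection{The impulse response}

For $1\le i\le n$, take the noise-free solution in which $X_0$ is the $i$th
basis vector, $u_0=v_0=0$, and the memory is zero. Let $G(t,x)$ and $G_V(t)$ be
the matrices whose $i$th columns are its components $z$ and $V$. The term $R$
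vanishes for these data, so Proposition~\ref{prop:det} gives
\begin{equation}\label{eq:G}
|G(t,x)|+|G_V(t)|\le Ce^{-\nu t}\quad\text{on }S.
\end{equation}
The memory is zero here, rather than~\eqref{eq:memory}, because an increment of
the noise moves $X$ without changing the past controls.

\subsection{Stabilization of the interconnected system}

\begin{theorem}\label{thm:main}
Let $H=A-e^{-Ah}BK$ be Hurwitz, with eigenvalues of real part less than
$-\nu<0$. For any initial state as in Section~\ref{PF}, the closed loop
\eqref{eq:plant}, \eqref{eq:bc}--\eqref{eq:memory} has a solution, unique up to
modification. There is a constant $C$, depending only on $K$, $\nu$ and the
coefficients other than $\sigma$, with the following properties.

(i) For all $t\ge0$ and $x\in[0,1]$,
\begin{align}
|\E z(t,x)|&\le Ce^{-\nu t}\|\E z_0\|_\infty,\label{eq:mean}\\
\E|z(t,x)|^2&\le Ce^{-2\nu t}\sup_y\E|z_0(y)|^2+C\|\sigma\|_\infty^2 .
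\label{eq:second}
\end{align}

(ii) The two norms of the data in (i) can be replaced by $\|\E z_0\|_2$ and
$\E\|z_0\|_2^2$ when $t>t_*$. They can be so replaced for all $t\ge0$ if the
left-hand sides are changed to $\|\E z(t)\|_2$ and $\E\|z(t)\|_2^2$.

(iii) If $z_0$ is deterministic, then for all $t\ge0$ and $x\in[0,1]$,
\begin{equation}\label{eq:var}
\Var z(t,x)=\int_0^t|G(t-s,x)\sigma(s)|^2ds\le C\|\sigma\|_\infty^2 .
\end{equation}
\end{theorem}
\smallskip
The proof is given in Section~\ref{AP}.

Part (i) is Theorem~3 of~\cite{velho}, with the norm of the data specified and
with the dependence of the second moment on the data made visible. Both points
are needed. If $\eta^\pm=0$, then $u(t,x)=u_0(x-\lambda t)$ for
$\lambda t\le x$, whatever the control. At such times the $L^2$ norm of the
data cannot control point values, and no second moment bound can be independent
of the data. Part (ii) gives the corresponding statements for $L^2$ data, and
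part (iii) shows that, for deterministic data, the variance does have a bound
independent of the data.

The assumptions $q\ne0$ and $|\rho q|<1$ of~\cite{velho} are not used. The
second one is imposed there for robustness to delays, about which we make no
claim.

\section{Conclusion}

For the $2\times2$ system~\eqref{eq:plant} with bounded additive noise, the
stabilization theorem of~\cite{velho} follows from the single deterministic
estimate~\eqref{eq:det}. Applied to the mean of the data, this estimate gives
the decay of the mean. Applied to the impulse response, it gives the bound on
the variance. We have not considered the optimal control results
of~\cite{velho}. It would be natural to try the same argument on the $n+m$
systems of~\cite{velho2}, whereas multiplicative noise would require a further
idea.

\section{Appendix - Proof of Theorem~\ref{thm:main}}\label{AP}

\begin{proof}
\textbf{First part: superposition.}
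Let $(z^0,V^0)$ be the noise-free solution with data $z_0$ and
memory~\eqref{eq:memory}, constructed for each sample of $z_0$. Its formulas
show that it is jointly measurable and $\mathcal F_0$-measurable. It
satisfies~\eqref{eq:det} with $N\le C\|z_0\|_2$. We claim that the solution is
\begin{equation}\label{eq:super}
z(t,x)=z^0(t,x)+\int_0^tG(t-s,x)\sigma(s)\,dW_s,
\end{equation}
with $V$ formed from $V^0$ and $G_V$ in the same way.

Extend $G=(G_X,G_u,G_v)$ and $G_V$ by zero to $t<0$. Since $G_u$ and $G_v$
vanish at $t=0$, the transport equations then hold on all characteristic
segments in $\R\times[0,1]$. The boundary conditions hold for all $t\neq0$.
Since the memory is zero, \eqref{eq:pred} holds for all $t\in\R$. Finally,
\[
G_X(t)=\mathbf 1_{t\ge0}I+\int_{-\infty}^t\big(AG_X(r)+BG_v(r,0)\big)dr .
\]
Shift each of these linear identities by $s$ in time, multiply by $\sigma(s)$,
and integrate against $dW_s$. As $G$ and $G_V$ are bounded, the stochastic
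Fubini theorem applies. It shows that the stochastic integrals solve the closed
loop with zero data and zero memory, the term $\mathbf 1_{t\ge0}I$ producing
$\int_0^t\sigma\,dW$. Adding $(z^0,V^0)$ gives a solution with the prescribed
data. The integrability conditions follow from~\eqref{eq:ito}, \eqref{eq:det}
and~\eqref{eq:G}.

If $(z',V')$ is another solution and $\xi$ is a bounded random variable, then
$\E[\xi(z-z',V-V')]$ is a noise-free solution with zero data and zero memory.
It vanishes by Proposition~\ref{prop:det}. As $\xi$ is arbitrary, the two
solutions agree almost surely at each point.

\textbf{Second part: the two moments.}
Taking expectations in the equations shows that $\E z$ is the noise-free
solution with data $\E z_0$ and the corresponding memory~\eqref{eq:memory}.
By~\eqref{eq:det},
\[
|\E z(t,x)|\le Ce^{-\nu t}\|\E z_0\|_2+CR[\E z_0](t,x).
\]
By~\eqref{eq:ito} and~\eqref{eq:G}, the stochastic integral in~\eqref{eq:super}
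is centered, with second moment
\[
\int_0^t|G(t-s,x)\sigma(s)|^2ds\le\frac{C}{2\nu}\|\sigma\|_\infty^2 .
\]
This proves (iii). Together with~\eqref{eq:det} for $z^0$, it also gives
\begin{align*}
\E|z(t,x)|^2\le{}&Ce^{-2\nu t}\,\E\|z_0\|_2^2+C\|\sigma\|_\infty^2\\
&+C\,\E\big[R[z_0](t,x)^2\big].
\end{align*}
For $t>t_*$ the terms in $R$ vanish, and (i) and (ii) follow. For $t\le t_*$
the factor $e^{-\nu t}$ is bounded below. In that case (i) follows from
\[
R[\E z_0]\le3\|\E z_0\|_\infty,\qquad
\E\big[R[z_0]^2\big]\le9\sup_y\E|z_0(y)|^2,
\]
and (ii) follows from $\|R[f](t,\cdot)\|_2\le C\|f\|_2$, applied to $f=\E z_0$
and to $f=z_0$.
\end{proof}

\section{Appendix - Existence of the kernels}

The kernels belong to the definition of the controller, and their existence is
known~\cite{auriol}. We recall the method of successive
approximations~\cite{coron}, which here works for every $q$. With
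$\theta=(x-y)/(\lambda+\mu)$, system~\eqref{eq:kernel} is equivalent to
\begin{align*}
p(x,y)={}&\frac{\eta^-(y+\lambda\theta)}{\lambda+\mu}\\
&+\int_0^\theta\eta^-(y+\lambda s)\,k(x-\mu s,y+\lambda s)\,ds,\\
\gamma(x)={}&\frac\lambda\mu\int_0^xp(s,0)Me^{A(x-s)/\mu}ds,\\
\mu k(x,y)={}&\lambda qp(x-y,0)+\gamma(x-y)B\\
&+\int_0^y\eta^+(s)\,p(x-y+s,s)\,ds .
\end{align*}
Substituting the first two equations into the third gives
$k=k^\circ+\mathcal Qk$, where $k^\circ$ is continuous and $\mathcal Q$ is a
linear operator on continuous functions. If $|k(x,y)|\le x^j$, then the parts
of $p$, $\gamma$ and the new $k$ that are linear in $k$ are successively
bounded by $Cx^{j+1}/(j+1)$, with $C$ independent of $j$. Hence
$\|\mathcal Q^j\|\le C^j/j!$, and $k=\sum_{j\ge0}\mathcal Q^jk^\circ$ is the
unique continuous solution.

\end{document}
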